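\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\T}{^\top}
\newcommand{\pr}{\epsilon}
\newcommand{\krs}{k_{\text{rs}}}
\newcommand{\kbl}{k_{\text{bl}}}
\newcommand{\Ns}{N_{\text{s}}}
\newcommand{\Nf}{N_{\text{f}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cCf}{\cC_{\text{full}}}
\newcommand{\oprocend}{\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Safe Control of Layered Systems with Uncertain Gains:\\ A Sharp Law for the Required Timescale Separation}
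\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Timescale separation allows a Control Barrier Function (CBF) designed on a reduced-order model to protect a system whose inner dynamics are only roughly known.
We ask where such a separation is unavoidable, and how large it must be.
For strict-feedback systems whose $j$th gain has relative uncertainty $\theta_j$, we introduce an explicit index $D_j$ that measures how crowded the time constants are around layer $j$.
For integrator chains, we prove that every bounded set that can be kept invariant by bounded inputs for all admissible gains satisfies $\theta_j\le C(1+D_j)^{15}e^{-D_j}$, whatever the controller and the number of layers.
The bound extends to nonlinear couplings of linear growth when the layers are sufficiently fast.
Conversely, any ordered list of time constants that satisfies an almost identical inequality is realized, up to a factor two and after a common speed-up, by a static feedback that lifts a robust reduced-order CBF.
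As a consequence, for subsystems of orders $\Ns$ and $\Nf$ joined by one gain with uncertainty $\theta$, the largest feasible ratio of fast to slow time constants is $(1+o(1))\pi^2\ln^2(1/\theta)/(16\Ns\Nf)$ when $1\ll\ln(1/\theta)\ll\min\{\Ns,\Nf\}$.
With exactly known gains, no separation between the two subsystems is needed.
\end{abstract}

\section{Introduction}

Safety constraints usually concern a few variables, such as positions, that the control input reaches only through several layers of dynamics.
For this reason, Control Barrier Functions (CBFs)~\cite{ames2019} are often designed on a reduced-order model and then extended to the whole system, see the survey~\cite{cohen2024}.

One way to carry out this extension is to propagate the constraint through a model of the inner layers, as in high-order CBFs~\cite{xiao2022} and safe backstepping~\cite{taylor2022}.
Another is to make the inner layers fast, as in model-free velocity tracking~\cite{molnar2022}.
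Di Gregorio, Carnevale, and Notarstefano~\cite{digregorio2026a} formalize the second route through singular perturbations.
They prove that a robust reduced-order certificate lifts to a nonlinear feedback interconnection under sufficient timescale separation, so that the controller does not need an exact model of the fast subsystem.
Their later work~\cite{digregorio2026b} recovers the entire reduced-order safe set in the singular limit.
Related results address two-timescale safety filters for networks~\cite{dallanese2026} and the composition of certificates across layers~\cite{ames2026}.

The amount of separation has been studied mainly for stability and for prescribed controller structures.
Examples are the coefficient-ratio tests of~\cite{lipatov1979} and the numerical selection of bandwidth ratios in~\cite{mallik2022}.
The work~\cite{picallo2023} shows that separation can be dispensed with if model sensitivities are fed forward.
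Limits that hold across controller structures include the Bode and Poisson integrals for linear loops~\cite{freudenberg1985} and statistical lower bounds for learning to control underactuated systems~\cite{tsiamis2022}.

These works suggest that timescale separation is the price of an inexact model.
However, they do not say whether safety really imposes this price, or whether a better nonlinear controller could avoid it.

The main contribution of this paper is a two-sided answer for layered systems with uncertain gains.
We attach time constants to an arbitrary safe set through the ranges of its variables, and we define from them an explicit index $D_j$ for each layer.
We then show that the tolerable uncertainty on the $j$th gain is essentially $e^{-D_j}$.
Necessity (Theorem~\ref{th:nec}) holds for every bounded safe set shared by the admissible gains, even if the controller is told their values.
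It needs no further assumption for integrator chains, and it extends to nonlinear couplings of linear growth when the layers are fast.
Sufficiency (Theorem~\ref{th:suf}) is achieved by a static feedback that knows neither the gains nor the couplings, together with a composite CBF of the type introduced in~\cite{digregorio2026a}.
The two conditions differ only by polynomial factors in the index and by one term in its definition.
They apply layer by layer, to any pattern of uncertainty, with constants that do not depend on the number of layers.
In particular, a single uncertain coupling between two subsystems of high order forces the slow--fast structure that singular perturbation methods take as a hypothesis.

The proofs borrow Ostrowski's function and the logarithmic integral from the Denjoy--Carleman theory of quasi-analytic functions~\cite{koosis1988}.
The closest result we know in that theory is Petzsche's characterization of the derivative bounds under which all derivatives at a point can be prescribed~\cite{petzsche1988}.
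Building invariant sets from disturbance responses is standard in set-theoretic control~\cite{blanchini2015}.

The paper is organized as follows.
Section~\ref{sec:prel} fixes the notion of safety.
Section~\ref{sec:framework} describes the systems and defines the index.
Section~\ref{sec:examples} gives motivating scenarios.
Section~\ref{sec:result} states the main result, and Section~\ref{sec:cases} evaluates it in three cases.
All proofs are in the Appendix.

\paragraph*{Notation}
We write $\norm{\cdot}$ for the Euclidean norm, $r_+:=\max\{r,0\}$, $\im$ for the imaginary unit, and $\one$ for the indicator of a condition.
The letters $C$ and $c$ denote positive absolute constants that may change from line to line.
They never depend on the number of layers or on the time constants.

\section{Preliminaries on Safe Control}
\label{sec:prel}

Consider a system $\dot\xi=F(\xi,u,a)$ with state $\xi$, input $u$, uncertain parameter $a\in\cA$, and safe set $\cS$.
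Since we seek limits that no design can avoid, we use a weak notion of safety.

\begin{definition}\label{def:envelope}
A nonempty bounded set $\cE\subseteq\cS$ is a \emph{safe envelope} with input bound $M$ if, for every $\xi(0)\in\cE$ and every constant $a\in\cA$, there is a measurable input with $\norm{u(t)}\le M$ such that $\xi(t)\in\cE$ for all $t\ge0$.\oprocend
\end{definition}

The input in Definition~\ref{def:envelope} may depend on $a$, but the set may not.
A compact subset of $\cS$ that a continuous feedback renders forward invariant for all $a\in\cA$ is a safe envelope.
So is the reachable set of any causal controller, possibly dynamic or adaptive, that keeps the state safe and keeps the state and input uniformly bounded against all piecewise constant $a(\cdot)$.
The definition does not cover schemes that identify a constant parameter and then select a different safe set for each value.

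\section{Timescale Separation for Safety: Problem Statement}
\label{sec:framework}

We study a plant driven through $N$ interconnected layers,
\begin{subequations}\label{eq:sys}
\begin{align}
\dot x&=f(x,z_1),\\
\dot z_i&=a_iz_{i+1}+g_i(x,z),\qquad i=1,\dots,N,
\end{align}
\end{subequations}
where $x\in\R^n$, $z=(z_1,\dots,z_N)$ with $z_i\in\R^m$, and $z_{N+1}:=u\in\R^m$ is the input.
The gains range over
\begin{align*}
\cA:=\{a\in\R^N\mid |a_i-1|\le\theta_i\text{ for all }i\},\qquad \theta_i\in[0,1).
\end{align*}
As in~\cite{digregorio2026a}, the constraint involves only $x$, so that $\cS=\cS_x\times\R^{mN}$ for some $\cS_x\subseteq\R^n$.

\begin{assumption}\label{ass:lip}
The function $f$ is Lipschitz continuous.
Each $g_i$ is locally Lipschitz continuous, and there is $\ell\ge0$ such that $\norm{g_i(x,z)}\le\ell\max\{1,\norm{z_1},\dots,\norm{z_i}\}$ for all $(x,z)$.\oprocend
\end{assumption}

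When all layers are sped up by a common factor, the boundary layer system of~\eqref{eq:sys} is the \emph{uncertain chain}
\begin{align}\label{eq:chain}
\dot z_i=a_iz_{i+1},\qquad i=1,\dots,N.
\end{align}
For this system we apply Definition~\ref{def:envelope} with $\cS=\R^{mN}$.

\subsection{Reduced-Order Safety Certificates}

The reduced-order model treats $z_1$ as its input.
For the lifting result, we use the robust certificate of~\cite{digregorio2026a}, without requiring a differentiable policy.

\begin{assumption}\label{ass:cbf}
There exist a continuously differentiable $h:\R^n\to\R$ such that $\cC:=\{x\mid h(x)\ge0\}$ is nonempty, compact, and contained in $\cS_x$, a Lipschitz continuous $\krs:\R^n\to\R^m$, an $L_\alpha$-Lipschitz class-$\mathcal{K}_\infty$ function $\alpha$, and $\eta>0$ such that
\begin{align*}
\nabla h(x)\T f(x,\krs(x))\ge-\alpha(h(x))+\eta
\end{align*}
for all $x\in\cC$.\oprocend
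\end{assumption}

\subsection{Time Constants of a Safe Envelope}

The \emph{amplitudes} of a safe envelope are $A_i:=\sup_{\cE}\norm{z_i}$ for $i\le N$, and $A_{N+1}:=M$.
Throughout, we consider envelopes whose amplitudes are positive.
In the normalized variables $\bar z_i=z_i/A_i$, the chain reads
\begin{align*}
(A_i/A_{i+1})\,\dot{\bar z}_i=a_i\bar z_{i+1}.
\end{align*}
This is the standard singularly perturbed form, and $A_i/A_{i+1}$ is the time constant of layer $i$.

These ratios need not be monotone, so we regularize them.
Let $(\ln w_i)_{i=1}^{N+1}$ be the greatest convex minorant of $(\ln A_i)_{i=1}^{N+1}$.
The \emph{profile} of the envelope is
\begin{align*}
\tau_i:=w_i/w_{i+1},\qquad \tau_1\ge\dots\ge\tau_N>0.
\end{align*}
If the ratios $A_i/A_{i+1}$ are nonincreasing, they coincide with the profile.
More generally, we call a profile any nonincreasing list of $N$ positive numbers.

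\begin{definition}\label{def:index}
Let $I(r):=\frac2\pi\int_0^r\frac{\arctan t}{t}\,dt$.
The \emph{crowding indices} of layer $j$ in a profile $\tau$ are
\begin{align*}
D_j&:=\inf_{\omega>0}\Big[\sum_{i<j}I\Big(\frac1{\omega\tau_i}\Big)+\sum_{i>j}I(\omega\tau_i)\Big],
&
D_j^+&:=\inf_{\omega>0}\Big[\sum_{i\le j}I\Big(\frac1{\omega\tau_i}\Big)+\sum_{i>j}I(\omega\tau_i)\Big].
\end{align*}
\oprocend
\end{definition}

Here $\omega$ acts as a crossover frequency.
An outer layer contributes little if it is much slower than $1/\omega$, and an inner layer contributes little if it is much faster.
Both indices are unchanged when all time constants are multiplied by the same number.
Our goal is to determine which profiles are compatible with given uncertainties $\theta_1,\dots,\theta_N$.

\section{Motivating Scenarios}
\label{sec:examples}

\subsection{Two Subsystems with an Uncertain Coupling}

In the motor-driven arm of~\cite{digregorio2026a}, take $x$ as the joint angles, $z_1$ as the joint velocities, and $z_2$ as the acceleration nominally produced by the currents.
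After a rescaling of the voltage, the model has the form~\eqref{eq:sys}, and a common relative error on the torque constants gives $a_1\neq1$.
Assumption~\ref{ass:lip} holds once the velocity-dependent terms are truncated outside the speed range of interest.
More detailed models add layers on both the mechanical and the electrical side.
This suggests the following question.
Suppose that $\Ns$ layers share one time constant, $\Nf$ layers share another, and only the gain between the two groups is uncertain.
How close can the two time constants be?

\subsection{Nested Loops with a Limited Range of Bandwidths}

In a cascade architecture, the task limits how slow the outer loop may be, and the hardware limits how fast the inner loop can be.
The ratio $\tau_1/\tau_N$ is therefore a budget.
One would like to know how many imperfectly calibrated layers fit in this budget, and how their time constants should be spaced.

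\section{Timescale Separation for Safety: Main Result}
\label{sec:result}

We begin with the limit that every safe envelope obeys.

\begin{theorem}\label{th:nec}
There is an absolute constant $C_1$ such that the profile of a safe envelope satisfies
\begin{align}\label{eq:nec}
\theta_j\le C_1(1+D_j)^{15}e^{-D_j},\qquad j=1,\dots,N,
\end{align}
in each of the following cases.
\begin{enumerate}
\item[(i)] The system is the chain~\eqref{eq:chain}.
\item[(ii)] The system is~\eqref{eq:sys}, Assumption~\ref{ass:lip} holds, $A_1\ge1$, and $\pr/\Lambda\le A_i/A_{i+1}\le\pr$ for all $i$. Here $\Lambda\ge1$ is arbitrary and $\pr\in(0,\bar\pr)$, where $\bar\pr>0$ depends only on the system and on $\Lambda$.\oprocend
\end{enumerate}
\end{theorem}

The next theorem shows that this limit is essentially the only one.

\begin{theorem}\label{th:suf}
There is an absolute constant $c_1>0$ with the following property.
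Let $\tau$ be a profile such that
\begin{align}\label{eq:suf}
\theta_j\le c_1(1+D_j^+)^{-4}e^{-D_j^+},\qquad j=1,\dots,N.
\end{align}
Choose $w_1>0$ and set $w_{i+1}:=w_i/\tau_i$.
Then there exist a norm $U$ on $\R^{mN}$ and a Lipschitz continuous $\kbl:\R^{mN}\to\R^m$, depending only on $w$, for which the following holds under every measurable $a(\cdot)$ with values in $\cA$.
\begin{enumerate}
\item[(i)] The set $\{U\le1\}$ is forward invariant for~\eqref{eq:chain} with $u=\kbl(z)$. It is a safe envelope with $w_i/2\le A_i\le w_i$ for all $i$.
\item[(ii)] Let Assumptions~\ref{ass:lip} and~\ref{ass:cbf} hold, and let $w_1\ge\max\{2,8\max_{\cC}\norm{\krs}\}$. Define
\begin{align*}
y:=\big(z_1-\krs(x),\ \pr z_2,\ \dots,\ \pr^{N-1}z_N\big),\qquad V(x,z):=h(x)-\mu\pr\,U(y).
\end{align*}
There exist $\mu,\bar\pr>0$ such that, for all $\pr\in(0,\bar\pr)$, the set $\cCf:=\{V\ge0,\ U(y)\le1\}$ is forward invariant for~\eqref{eq:sys} with $u=\pr^{-N}\kbl(y)$. It is a safe envelope with $w_i/2\le\pr^{i-1}A_i\le w_i$ for all $i$.\oprocend
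\end{enumerate}
\end{theorem}

The proofs are given in Appendices~\ref{app:nec} and~\ref{app:suf}.

\paragraph{Accuracy Versus Separation}
Under Assumptions~\ref{ass:lip} and~\ref{ass:cbf}, call a profile $\tau$ \emph{feasible} if, for all sufficiently small $\pr$, system~\eqref{eq:sys} has a safe envelope with $A_1\ge1$ and $w_i/2\le\pr^{i-1}A_i\le w_i$ for some $w$ with $w_i/w_{i+1}=\tau_i$.
Let $L_j:=\ln(1/\theta_j)$.
A factor two in the amplitudes changes $D_j$ by a bounded amount (Lemma~\ref{lem:index}).
Hence the two theorems give
\begin{subequations}\label{eq:law}
\begin{align}
\tau\text{ is feasible}\ &\Longrightarrow\ D_j\le L_j+15\ln(1+L_j)+C\quad\text{whenever }\theta_j>0,\label{eq:law_nec}\\
\tau\text{ is feasible}\ &\Longleftarrow\ D_j^+\le L_j-4\ln(1+L_j)-C\quad\text{whenever }\theta_j>0.\label{eq:law_suf}
\end{align}
\end{subequations}
Moreover, $D_j\le D_j^+\le D_j+\ln N+2$ for every profile.
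Thus the crowding allowed around a layer is proportional to the number of known digits of its gain.
If all gains are known exactly, every profile is feasible, including the one with equal time constants.

\paragraph{Scope of the Result}
Theorem~\ref{th:nec} allows the input to depend on the gains, whereas the feedback of Theorem~\ref{th:suf} ignores them.
The limit therefore comes from the need for one safe set, and measuring the gains does not remove it.
The constants and the exponents $15$ and $4$ are not optimized.
The law is informative when the index is large, and it is not a numerical tuning rule for two or three layers.

\section{Case Studies}
\label{sec:cases}

We now return to the questions of Section~\ref{sec:examples}.
Assumptions~\ref{ass:lip} and~\ref{ass:cbf} are in force, $\theta\in(0,1)$, and $L:=\ln(1/\theta)$.
The proofs are in Appendix~\ref{app:cor}.

\subsection{Two Subsystems with an Uncertain Coupling}

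\begin{corollary}\label{cor:two}
Let $N=\Ns+\Nf$, $\theta_{\Ns}=\theta$, and $\theta_i=0$ for $i\ne\Ns$.
Let $\varrho^\star$ be the supremum of the $\varrho\in(0,1]$ for which the profile with $\tau_i=1$ for $i\le\Ns$ and $\tau_i=\varrho$ for $i>\Ns$ is feasible, with $\sup\emptyset=0$.
Then
\begin{align*}
\varrho^\star=(1+o(1))\,\frac{\pi^2L^2}{16\,\Ns\Nf}\qquad\text{as }L\to\infty\text{ and }\frac{L}{\min\{\Ns,\Nf\}}\to0.
\end{align*}
For every fixed $\theta$, we have $\varrho^\star=O(1/(\Ns\Nf))$ as $\Ns,\Nf\to\infty$.
If $\theta$ is below an absolute constant, then $\varrho^\star\ge1/(\Ns\Nf)$.\oprocend
\end{corollary}

Hence any fixed uncertainty forces a gap proportional to the product of the two orders.
Without a gap, the model must be exponentially accurate.

\begin{corollary}\label{cor:flat}
Let $N\ge3$ be odd, and let only the middle gain be uncertain.
The supremum of the uncertainties for which the profile $\tau_1=\dots=\tau_N$ is feasible equals
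\begin{align*}
\exp\Big(-\frac{2\mathsf{G}}{\pi}N+O(\ln N)\Big),
\end{align*}
where $\mathsf{G}\approx0.916$ is Catalan's constant.\oprocend
\end{corollary}

\subsection{Nested Loops with a Limited Range of Bandwidths}

\begin{corollary}\label{cor:all}
Let $\theta_i=\theta$ for all $i$.
Every feasible profile satisfies
\begin{align}\label{eq:budget}
\Big(\ln\frac{\tau_1}{\tau_N}+3\Big)\big(L+15\ln(1+L)+C\big)\ge\frac{\pi^2}{8}N.
\end{align}
Conversely, the geometric profile $\tau_i=e^{-\lambda i}$, with $\lambda>0$, is feasible for every $N$ if $\pi^2/(8\lambda)\le L-4\ln(1+L)-C$.\oprocend
\end{corollary}

Thus the infimum of $\ln(\tau_1/\tau_N)$ over feasible profiles is $(1+o(1))\pi^2N/(8L)+O(1)$ as $\theta\to0$, uniformly in $N$.
Geometric spacing attains this value.

\section{Conclusions}

We determined, to leading order, how much timescale separation safety requires in strict-feedback systems with uncertain gains.
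One explicit index governs both an obstruction for all common safe sets and a construction that lifts reduced-order CBFs.
For nonlinear couplings, both statements concern the regime in which the layers are fast compared with those couplings.
The law at moderate speeds, where the couplings may help or hinder, remains open.

\appendix

\subsection{Properties of the Crowding Index}
\label{app:index}

We use the logarithmic frequency $\zeta=\sigma+\im\varphi$.
The map $s=e^\zeta$ sends the strip $\Sigma:=\{|\varphi|<\pi/2\}$ onto the open right half-plane.
Set $\sigma_i:=\ln(1/\tau_i)$, which is nondecreasing in $i$, and $\kappa(\zeta):=I(e^\zeta)$.
For $\sigma\le0$,
\begin{align}\label{eq:series}
\kappa(\zeta)=\frac2\pi\sum_{k\ge0}\frac{(-1)^ke^{(2k+1)\zeta}}{(2k+1)^2},
\end{align}
and $\kappa(\zeta)-\kappa(-\zeta)=\zeta$ throughout $\Sigma$.
The function $\kappa$ is analytic in $\Sigma$ and, by these two identities, continuous on its closure.
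Since $\arctan(t)/t$ is decreasing, on the real axis we have
\begin{align}\label{eq:kappa}
0<\kappa'(\sigma)=\tfrac2\pi\arctan e^\sigma\le\kappa(\sigma),\qquad
\kappa''(\sigma)=\frac1{\pi\cosh\sigma},\qquad
\tfrac12e^{-|\sigma|}\le\kappa(-|\sigma|)\le\tfrac2\pi e^{-|\sigma|}.
\end{align}
Given disjoint sets of \emph{slow} and \emph{fast} layers, define
\begin{align}\label{eq:PQ}
Q(\sigma):=\sum_{\text{slow}}(\sigma_i-\sigma)_++\sum_{\text{fast}}(\sigma-\sigma_i)_+,\qquad
P(\zeta):=\sum_{\text{slow}}\kappa(\sigma_i-\zeta)+\sum_{\text{fast}}\kappa(\zeta-\sigma_i).
\end{align}
Both are convex on $\R$.
The index $D_j$ is $\inf_\R P$ when the slow layers are $i<j$ and the fast layers are $i>j$.
Adding $j$ to the slow layers gives $D_j^+$.

\begin{lemma}\label{lem:index}
The following statements hold.
\begin{enumerate}
\item[(a)] $P(\sigma)\le e^{|\sigma-\sigma'|}P(\sigma')$ for all real $\sigma,\sigma'$.
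\item[(b)] On the closed strip, $\re P(\zeta)-Q(\sigma)$ is bounded, and $0\le\re P(\zeta)-Q(\sigma)\le C\sqrt{\cos\varphi}\,P(\sigma)$.
\item[(c)] If two amplitude sequences agree within a factor $r\ge1$, their indices $D_j$ differ by at most $4\ln r$.
\item[(d)] $D_j\le D_j^+\le D_j+\ln N+2$.\oprocend
\end{enumerate}
\end{lemma}

\emph{Proof.}
Part (a) follows from $|P'|\le P$, see~\eqref{eq:kappa}.

For (b), the reflection identity and the formula for the real part of the arctangent give
\begin{align*}
\re\kappa(\zeta)-\sigma_+=\frac1\pi\int_0^{e^{-|\sigma|}}\arctan\Big(\frac{2\rho\cos\varphi}{1-\rho^2}\Big)\frac{d\rho}{\rho}.
\end{align*}
Use $\arctan t\le t$ for $\rho\le1/2$ and $\arctan t\le\sqrt t$ for $\rho>1/2$.
The right-hand side then lies between $0$ and $Ce^{-|\sigma|}\sqrt{\cos\varphi}$.
Since $e^{-|\sigma|}\le2\kappa(\sigma)$, summing over the layers proves (b).

For (c), the two regularized sequences $w$ also agree within a factor $r$.
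Since the profile is ordered,
\begin{align*}
Q(\sigma)=\max_{i\le j}\Big[(i-j)\sigma+\ln\frac{w_j}{w_i}\Big]+\max_{i\ge j+1}\Big[(i-j-1)\sigma+\ln\frac{w_{j+1}}{w_i}\Big].
\end{align*}
Thus $Q$ changes by at most $4\ln r$.
So does $P$ on $\R$, because it is the convolution of $Q$ with the probability density $\kappa''$.

For (d), replace a given $\sigma$ by $\max\{\sigma,\sigma_j-\ln N\}$.
The slow terms do not increase, the fast terms increase by at most $2/\pi$ in total, and layer $j$ adds at most $\kappa(\ln N)\le\ln N+1$.\oprocend

The next lemma is a Poisson inequality that tolerates growth near the boundary of the strip.
We will repeatedly use the bound
\begin{align}\label{eq:cosh}
|\cosh(\zeta/2)|^2=\tfrac12(\cosh\sigma+\cos\varphi)\ge\tfrac14e^{|\sigma|},\qquad|\varphi|\le\pi/2.
\end{align}

\begin{lemma}\label{lem:poisson}
Let $\bar\sigma\in\R$, and let $W$ be analytic in $\Sigma$ with $|W(\zeta)|\le e^{-Q(\sigma)+5|\sigma-\bar\sigma|}/\cos^6\varphi$.
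Then $|W(\bar\sigma)|\le C(1+P(\bar\sigma))^{12}e^{-P(\bar\sigma)}$.\oprocend
\end{lemma}

\emph{Proof.}
Translate so that $\bar\sigma=0$.
Let $\delta:=(2+P(0))^{-2}$ and $\Omega:=\{\zeta\in\Sigma\mid\cos\varphi>\delta e^{-2|\sigma|}\}$.
By~\eqref{eq:cosh}, on the closure of $\Omega$,
\begin{align*}
\big|W(\zeta)e^{P(\zeta)}\cosh(\zeta/2)^{-36}\big|\le C\delta^{-6}e^{-|\sigma|}e^{\re P(\zeta)-Q(\sigma)}.
\end{align*}
By Lemma~\ref{lem:index}(b), this tends to zero as $|\sigma|\to\infty$.
On $\partial\Omega$, parts (a) and (b) give $\re P-Q\le C\sqrt\delta\,P(0)\le C$.
The maximum principle yields $|W(0)|e^{P(0)}\le C\delta^{-6}$.\oprocend

\subsection{Proof of Theorem~\ref{th:nec}}
\label{app:nec}

We compare two safe trajectories that start at the same state, one of which sees a different gain for a while.
The resulting mismatch must be absorbed by the inner layers at low frequencies and by the outer layers at high frequencies.
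Analyticity limits how quickly this handover can take place.

We first consider the chain.
Fix $j$ and write $\theta=\theta_j$ and $D=D_j$.
We may assume $\theta>0$ and $D\ge1$, since otherwise~\eqref{eq:nec} is trivial.
As $D_1=D_N=0$, we have $2\le j\le N-1$.
Let $P,Q$ be given by~\eqref{eq:PQ} with slow layers $i<j$ and fast layers $i>j$.
Then $P$ attains its minimum on $\R$.
A change of the time unit, with the corresponding rescaling of each $z_i$, translates all $\sigma_i$ equally.
We may therefore assume $P(0)=D$ and $P'(0)=0$.

\emph{Step 1: growth of $P$.}
We claim that
\begin{align}\label{eq:growth}
P(\sigma)\ge D+c(|\sigma|-1)_+.
\end{align}
Suppose that $\sum_{i\ne j}e^{-|\sigma_i|}<1$.
Then $Q$ is differentiable at $0$, and~\eqref{eq:kappa} gives $|P'(0)-Q'(0)|<1$.
Since $Q'(0)$ is an integer, it vanishes.
Hence $Q(0)=\min Q=Q(\sigma_j)=0$, and~\eqref{eq:kappa} gives $D=P(0)-Q(0)<1$, a contradiction.
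So the sum is at least $1$.
It follows that $P''\ge1/(e\pi)$ on $[-1,1]$, and convexity gives~\eqref{eq:growth}.

\emph{Step 2: how far $z_j$ can move.}
Call a trajectory \emph{basic} if it stays in $\cE$, respects the input bound, and has constant gains $a_j\in\{1,1+\theta\}$ and $a_i=1$ for $i\neq j$.
Define
\begin{align*}
b(t):=\sup\{\norm{z_j(t')-z_j(0)}\mid z\text{ basic},\ 0\le t'\le t\},\qquad B(\sigma):=b(e^{-\sigma}).
\end{align*}
The function $b$ is nondecreasing and subadditive, so
\begin{align}\label{eq:sub}
b(t)\le(1+te^\sigma)B(\sigma),\qquad B(\sigma)\le2e^{|\sigma-\sigma'|}B(\sigma').
\end{align}
For each $\sigma$, the smallest and the largest minimizers of $i\mapsto w_ie^{-i\sigma}$ are vertices of the convex minorant.
At these indices $w_i=A_i$.

Let $\sigma\le\sigma_{j-1}$, let $i$ be the smallest minimizer, and put $p:=j-i$.
Then $p$ is the number of $l<j$ with $\sigma_l\ge\sigma$.
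Consequently,
\begin{align*}
1\le p\le2P(\sigma),\qquad A_ie^{p\sigma}=w_je^{-Q(\sigma)}.
\end{align*}
Take a basic trajectory with $a_j=1$ and $\norm{z_j(0)}\ge w_j/2$, and let $r:=8e^{-\sigma}$.
The $p$th forward difference of $z_i$ with step $r$, divided by $r^p$, is an average of $z_j$ over $[0,pr]$.
Its norm is at most $(2/r)^pA_i\le w_j/4$.
Therefore $b(pr)\ge w_j/4$, and so $B(\sigma)\ge w_j/(32p)$.

Now let $\sigma\ge\sigma_{j+1}$, let $i$ be the largest minimizer, and put $p:=i-j$.
In this case,
\begin{align*}
2\le p\le1+2P(\sigma),\qquad A_ie^{-p\sigma}=w_{j+1}e^{-\sigma}e^{-Q(\sigma)}.
\end{align*}
Take a basic trajectory with $a_j=1$ and $\norm{z_{j+1}(0)}\ge w_{j+1}/2$, and let $r:=e^{-\sigma}/16$.
The Taylor polynomial of degree $p-1$ of $z_j-z_j(0)$ is bounded on $[0,r]$ by $b(r)+A_ir^p/p!$.
Markov's inequality states that $\max|q'|\le(2p^2/r)\max|q|$ on $[0,r]$ for polynomials $q$ of degree at most $p$.
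Applying it in the direction of $z_{j+1}(0)$ and using $2p^2/p!\le4$, we get
\begin{align*}
\tfrac12w_{j+1}\le2p^2b(r)/r+4A_ir^{p-1}\le2p^2b(r)/r+\tfrac14w_{j+1}.
\end{align*}
Hence $B(\sigma)\ge w_{j+1}e^{-\sigma}/(128p^2)$.

In particular, $B$ is positive.
In both cases, the selected index $i$ satisfies
\begin{align}\label{eq:contact}
(1+|i-j|)\,A_ie^{(j-i)\sigma}\le C(1+P(\sigma))^3B(\sigma)e^{-Q(\sigma)}.
\end{align}

\emph{Step 3: a mismatch that is large at every scale.}
Fix $r>0$.
Choose a basic trajectory $z$, a time $t_0\le r$, and a unit vector $\nu\in\R^m$ such that $\nu\T(z_j(t_0)-z_j(0))\ge b(r)/2$.
By restarting at a minimum point of $\nu\T z_j$ on $[0,t_0]$, we may also assume that $\nu\T(z_j(t)-z_j(0))\ge0$ on $[0,t_0]$.

Let $\bar a$ be the $j$th gain of this trajectory, and let $\tilde a$ be the other element of $\{1,1+\theta\}$.
After time $t_0$, continue $z$ as a basic trajectory with gain $\tilde a$.
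Let $\tilde z$ be a basic trajectory with gain $\tilde a$ and $\tilde z(0)=z(0)$.
Both exist by Definition~\ref{def:envelope}.
Set $d_i:=\nu\T(z_i-\tilde z_i)$ for $i\le j$, and $d_i:=\tilde a\,\nu\T(z_i-\tilde z_i)$ for $i>j$.
Then
\begin{align}\label{eq:diff}
d_i(t)=\int_0^td_{i+1}(t')\,dt'+\one_{i=j}\,\psi(t),\qquad i=1,\dots,N,
\end{align}
where
\begin{align*}
\psi(t)=\frac{\bar a-\tilde a}{\bar a}\,\nu\T\big(z_j(\min\{t,t_0\})-z_j(0)\big).
\end{align*}
The factor in front has modulus between $\theta/2$ and $\theta$.
After changing the sign of $(d,\psi)$ if necessary, we have
\begin{align}\label{eq:dbounds}
|d_i|\le4A_i\ \ (1\le i\le N+1),\qquad|d_j(t)|\le3b(t),\qquad0\le\psi(t)\le\theta b(t),
\end{align}
and $\psi(t)\ge\theta b(r)/4$ for $t\ge r$.

Carry out this construction for $r=e^{-k}$, $k\in\mathbb{Z}$, and add the results with weights $1/(4+4k^2)$.
The weights sum to less than $1$.
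The resulting pair, still denoted by $(d,\psi)$, satisfies~\eqref{eq:diff} and~\eqref{eq:dbounds}.
Keeping only the term $k=\lceil\sigma\rceil$ shows that, for every real $\sigma$,
\begin{align}\label{eq:psilow}
\psi(t)\ge\frac{c\,\theta B(\sigma)}{1+\sigma^2}\qquad\text{for all }t\ge e^{-\sigma}.
\end{align}

\emph{Step 4: frequency-domain bounds.}
Let hats denote Laplace transforms at $s=e^\zeta$, and let primes denote derivatives in $\zeta$.
Define the analytic functions
\begin{align*}
F_-:=s\hat d_j,\qquad F_+:=-\hat d_{j+1},\qquad\Psi:=s\hat\psi
\end{align*}
on $\Sigma$.
By~\eqref{eq:diff},
\begin{align}\label{eq:split}
F_-+F_+=\Psi,\qquad F_-=s^{j+1-i}\hat d_i\ \ (i\le j),\qquad F_+=-s^{j+1-i}\hat d_i\ \ (i>j).
\end{align}
Since $\re s=e^\sigma\cos\varphi$, inserting~\eqref{eq:sub} and~\eqref{eq:dbounds} in the Laplace integrals gives
\begin{align*}
|\Psi|+|\Psi'|&\le\frac{C\theta B(\sigma)}{\cos^3\varphi},\qquad
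|F_-|+|F_-'|\le\frac{CB(\sigma)}{\cos^3\varphi},\\
|s^{j+1-i}\hat d_i|+|(s^{j+1-i}\hat d_i)'|&\le\frac{C(1+|i-j|)A_ie^{(j-i)\sigma}}{\cos^2\varphi}.
\end{align*}
Use the second bound for $\sigma_{j-1}<\sigma<\sigma_{j+1}$, where $Q=0$.
Elsewhere, use the third bound together with~\eqref{eq:contact} and~\eqref{eq:split}.
With $F=F_-$ for $\sigma<\sigma_{j+1}$ and $F=F_+$ for $\sigma\ge\sigma_{j+1}$, we obtain
\begin{align}\label{eq:Fbound}
|F|+|F'|\le\frac{C(1+P(\sigma))^3B(\sigma)e^{-Q(\sigma)}}{\cos^3\varphi}.
\end{align}
On the real axis, $\psi\ge0$ and~\eqref{eq:psilow} give
\begin{align}\label{eq:Psilow}
\Psi(\sigma)\ge\frac{c\,\theta B(\sigma)}{1+\sigma^2}.
\end{align}

\emph{Step 5: the handover.}
By~\eqref{eq:split}, the Wronskian
\begin{align*}
W:=F_-'\Psi-F_-\Psi'=F_+\Psi'-F_+'\Psi
\end{align*}
can be estimated through either $F_-$ or $F_+$.
Therefore, on the whole strip,
\begin{align*}
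|W(\zeta)|\le C\theta(1+P(\sigma))^3B(\sigma)^2e^{-Q(\sigma)}/\cos^6\varphi.
\end{align*}
By Lemma~\ref{lem:index}(a) and~\eqref{eq:sub}, the value of $(1+P)^3B^2$ at $\sigma$ is at most $4e^{5|\sigma-\bar\sigma|}$ times its value at $\bar\sigma$.
Lemma~\ref{lem:poisson}, applied at each real point, then gives
\begin{align*}
|W(\sigma)|\le C\theta(1+P(\sigma))^{15}B(\sigma)^2e^{-P(\sigma)}.
\end{align*}
The function $Q$ grows linearly in both directions, and $P-Q$ is bounded.
Thus~\eqref{eq:Fbound} and~\eqref{eq:Psilow} show that $F_-/\Psi\to0$ as $\sigma\to-\infty$, and that $F_-/\Psi=1-F_+/\Psi\to1$ as $\sigma\to+\infty$.
Since $(F_-/\Psi)'=W/\Psi^2$, we conclude that
\begin{align*}
1=\int_\R\frac{W}{\Psi^2}\,d\sigma
\le\frac C\theta\int_\R(1+\sigma^2)^2(1+P)^{15}e^{-P}\,d\sigma
\le\frac C\theta(1+D)^{15}e^{-D}.
\end{align*}
The last step uses $(1+P)^{15}e^{-P}\le C(1+D)^{15}e^{-D}e^{-(P-D)/2}$ and~\eqref{eq:growth}.
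This proves (i) with an absolute constant $C_0$.
We set $C_1:=2C_0$.

\emph{Step 6: nonlinear couplings.}
Suppose that (ii) fails for some $\Lambda$.
Then there is a sequence of envelopes as in (ii), with $\pr\to0$, that violate~\eqref{eq:nec} at the same $j$.
Use the variables $y_i(t):=\pr^{i-1}z_i(\pr t)/A_1$.
Their amplitudes lie in $[1,\Lambda^N]$, and the indices are unchanged.
For $\pr\le1$ we have $1\le A_1\le\dots\le A_N$, so Assumption~\ref{ass:lip} gives $\norm{g_i}\le\ell A_i$ on the envelope.
Hence
\begin{align*}
\norm{\dot y_i-a_iy_{i+1}}\le\ell\Lambda^N\pr.
\end{align*}
Along a subsequence, the amplitudes converge, and the closures of the images of the envelopes in $y$-space converge in the Hausdorff metric to a compact set $Y$.

Fix $y^0\in Y$ and $a\in\cA$, and take safe trajectories with gain $a$ whose initial values tend to $y^0$.
They are uniformly bounded and uniformly Lipschitz in the $y$ variables.
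Along a further subsequence, they converge locally uniformly and their inputs converge weakly-$*$.
The limit solves~\eqref{eq:chain}, stays in $Y$, and respects the limiting input bound.
So $Y$ is a safe envelope of the chain with the limiting amplitudes.
By Lemma~\ref{lem:index}(c), its index satisfies $\theta_j\ge2C_0(1+D_j)^{15}e^{-D_j}$, which contradicts Step~5.\oprocend

\subsection{Proof of Theorem~\ref{th:suf}}
\label{app:suf}

We first design, for each layer, a causal response to an additive disturbance that nearly attains the bound of Appendix~\ref{app:nec}.
We then turn these responses into an invariant set and a static feedback.

Let $\bar\theta_j>0$ denote the right-hand side of~\eqref{eq:suf}.
Append an auxiliary layer with $\tau_{N+1}\le\tau_N$ so small that each $D_j^+$, $j\le N$, increases by at most $1$.
Set $w_{N+2}:=w_{N+1}/\tau_{N+1}$.
For $1\le i\le N+1$, let $P_i,Q_i$ be given by~\eqref{eq:PQ} with slow layers $l<i$ and fast layers $i\le l\le N+1$.
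Since $Q_{i+1}-Q_i=\sigma_i-\sigma$, we have
\begin{align}\label{eq:shift}
\frac{w_{j+1}}{w_i}\,e^{(i-j-1)\sigma}=e^{Q_{j+1}(\sigma)-Q_i(\sigma)}.
\end{align}

\emph{Step 1: the transfer functions.}
Fix $j\le N$, and write $P=P_{j+1}$, $Q=Q_{j+1}$, and $D=\min_\R P\le D_j^++1$.
The minimum exists because both groups of layers are nonempty.
In Steps 1 and 2 we choose the time unit so that it is attained at $\sigma=0$.
The conclusions~\eqref{eq:recursion} and~\eqref{eq:L1} do not depend on this choice.

Define
\begin{align*}
O(\zeta):=e^{-P(\zeta)}\cosh(\zeta/2)^{-10},\qquad Z:=\int_\R O(\sigma)\,d\sigma.
\end{align*}
Let $S$ be the primitive of $O/Z$ on $\Sigma$ that vanishes as $\zeta\to-\infty$ along the real axis.
It is continuously differentiable up to the boundary of the strip.
By Lemma~\ref{lem:index}(a), $P\le D+2$ for $|\sigma|\le1/(1+D)$, so $Z\ge ce^{-D}/(1+D)$.
By Lemma~\ref{lem:index}(b) and~\eqref{eq:cosh}, $|O(\zeta)|\le Ce^{-Q(\sigma)-5|\sigma|}$.

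On the real axis, $P$ increases away from $0$ and $P\ge Q$.
The integral of $O$ over the half-line beyond $\sigma$, on the side away from $0$, is therefore at most $Ce^{-Q(\sigma)-5|\sigma|}$.
Adding the integral along a vertical segment gives, on the closed strip,
\begin{align}\label{eq:S}
|S(\zeta)-\one_{\sigma>0}|+|S'(\zeta)|\le C(1+D)e^{D}e^{-Q(\sigma)-5|\sigma|}.
\end{align}
For $1\le i\le N+1$, set
\begin{align*}
H_{ij}(s):=s^{i-j-1}\big(S(\ln s)-\one_{i>j}\big).
\end{align*}
These functions satisfy
\begin{align}\label{eq:recursion}
sH_{ij}=H_{i+1,j}+\one_{i=j},\qquad i=1,\dots,N.
\end{align}

\emph{Step 2: peak-to-peak gains.}
Let $k:=i-j-1$.
We first show that, for all real $\sigma$,
\begin{align}\label{eq:decay}
e^{-Q_i(\sigma)-3|\sigma|}\le\Delta:=C\,\frac{(1+D)^3}{(1+|k|)^3}.
\end{align}
This is trivial if $|k|\le8(1+D)$.
Otherwise, let $R:=\ln\big(|k|/(8(1+D))\big)>0$, and suppose that $k>0$.
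The $k$ layers $l=j+1,\dots,i-1$ are fast for $P$ and slow for $Q_i$.
Each of them with $\sigma_l\le R$ contributes at least $e^{-R}/2$ to $P(0)=D$.
There are thus at most $2De^R\le k/4$ such layers, so at least three have $\sigma_l>R$.
Hence $Q_i(\sigma)\ge3(R-\sigma)_+$, which gives~\eqref{eq:decay}.
The case $k<0$ is symmetric, using the layers $l=i,\dots,j$.

Let $H:=(w_{j+1}/w_i)H_{ij}$ and $K:=(1+D)e^D\Delta$.
Write
\begin{align*}
S-\one_{k\ge0}=(S-\one_{\sigma>0})+(\one_{\sigma>0}-\one_{k\ge0}).
\end{align*}
By~\eqref{eq:shift}, \eqref{eq:S}, and~\eqref{eq:decay}, the first term contributes at most $CKe^{-2|\sigma|}$ to $|H|$.
The second term is nonzero only if $k<0$ and $|s|>1$, or if $k\ge0$ and $|s|\le1$.
There it contributes at most $K|s|^k$, since $w_{j+1}/w_i=e^{Q(0)-Q_i(0)}\le e^D\Delta$.
The same three estimates give
\begin{align*}
\Big|\frac{dH}{ds}\Big|\le\frac{|k||H|+CKe^{-2|\sigma|}}{|s|}.
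\end{align*}
It follows that $H$ is continuous at $s=0$ and that, on the closed right half-plane with $s\ne0$,
\begin{align*}
|H(s)|+\Big|\frac{dH}{ds}(s)\Big|\le\frac{CK(1+|k|)}{1+|s|}.
\end{align*}
By the Paley--Wiener theorem, $H_{ij}$ is the Laplace transform of a real function $\gamma_{ij}\in L^2(0,\infty)$.
Plancherel's theorem bounds the $L^2$ norms of both $\gamma_{ij}(t)$ and $t\gamma_{ij}(t)$.
The Cauchy--Schwarz inequality then yields
\begin{align}\label{eq:L1}
\frac{w_{j+1}}{w_i}\int_0^\infty|\gamma_{ij}(t)|\,dt\le\frac{C(1+D_j^+)^4e^{D_j^+}}{(1+|i-j-1|)^2}.
\end{align}
Since the reciprocals of the denominators are summable in $j$, we can fix the absolute constant $c_1$ so that
\begin{align}\label{eq:smallgain}
\sum_{j=1}^N\bar\theta_jw_{j+1}\int_0^\infty|\gamma_{ij}(t)|\,dt\le\frac{w_i}{4},\qquad i=1,\dots,N+1.
\end{align}

\emph{Step 3: an invariant set.}
Consider all signals on $\R$ of the form
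\begin{align}\label{eq:signals}
z_i=\chi^{(i-1)}+\sum_{j=1}^N\gamma_{ij}*v_j,\qquad i=1,\dots,N+1.
\end{align}
Here each $v_j:\R\to\R^m$ is measurable with $\norm{v_j}\le\bar\theta_jw_{j+1}$.
The function $\chi:\R\to\R^m$ has a Lipschitz $N$th derivative and satisfies $\norm{\chi^{(i-1)}}\le w_i/2$ for $i=1,\dots,N+2$.
Each $z_i$ is continuous, and $\norm{z_i}\le3w_i/4$ by~\eqref{eq:smallgain}.
By~\eqref{eq:recursion}, $\dot z_i=z_{i+1}+v_i$ for $i\le N$.

Let $\cE_0$ be the set of all values $(z_1(0),\dots,z_N(0))$.
It is convex and symmetric.
It is compact by the Arzel\`a--Ascoli theorem and weak-$*$ compactness.
By shift invariance, every signal~\eqref{eq:signals} stays in $\cE_0$.
Since the profile is ordered, a sinusoid $\chi$ with frequency $1/\tau_i$ and amplitude $w_i\tau_i^{i-1}/2$ is admissible.
Therefore $\max_{\cE_0}\norm{z_i}\ge w_i/2$ for each $i\le N$.

Take $z\in\cE_0$ and a signal that generates it, and set $z_{N+1}:=z_{N+1}(0)$.
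By causality, we may replace each $v_i$ on $t>0$ by any admissible constant without changing the values at $t=0$.
For every outward unit normal $\nu=(\nu_1,\dots,\nu_N)$ to $\cE_0$ at $z$, this gives $\sum_i\nu_i\T(z_{i+1}+v_i)\le0$.
Maximize over these constants and use $\norm{(a_i-1)z_{i+1}}\le\frac34\bar\theta_iw_{i+1}$.
We obtain
\begin{align}\label{eq:inward}
\sum_i\nu_i\T a_iz_{i+1}\le-\frac14\sum_i\bar\theta_iw_{i+1}\norm{\nu_i}\le-\beta_0\qquad\text{for all }a\in\cA,
\end{align}
where $\beta_0:=\frac14\min_i\bar\theta_iw_{i+1}>0$.

\emph{Step 4: a static feedback.}
Let $\cE_1$ be the closed $\delta$-neighborhood of $\cE_0$, with $0<\delta<\min\{\beta_0/2,\min_iw_i/8\}$.
It is a symmetric convex body with a continuous outward unit normal $\nu$.
Its gauge $U$ is a norm that is continuously differentiable away from the origin.

Each $y\in\partial\cE_1$ equals $z+\delta\nu$, where $z\in\cE_0$ and $\nu=\nu(y)$ is normal to $\cE_0$ at $z$.
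By~\eqref{eq:inward}, some input $y_{N+1}$ of norm at most $3w_{N+1}/4$ satisfies
\begin{align*}
\sum_i\nu_i\T a_iy_{i+1}\le-\beta_0+2\delta<0\qquad\text{for all }a\in\cA.
\end{align*}
The left-hand side is continuous in $y$ and affine in the input.
A smooth partition of unity therefore gives a Lipschitz function $\kbl$ on $\partial\cE_1$, with the same norm bound, for which it remains negative.
Extend $\kbl$ by positive homogeneity of degree one.
The extension is Lipschitz and, by compactness, there is $\beta>0$ such that
\begin{align}\label{eq:lyap}
\nabla U(y)\T\big(a_1y_2,\dots,a_{N-1}y_N,a_N\kbl(y)\big)\le-\beta U(y)
\end{align}
for all $y\neq0$ and $a\in\cA$.
Moreover, $w_i/2\le\max_{\cE_1}\norm{y_i}\le7w_i/8$.
This proves (i), with $M=w_{N+1}$.

\emph{Step 5: lifting.}
This step adapts the composite barrier argument of~\cite{digregorio2026a,digregorio2026b}.
By Assumption~\ref{ass:cbf} and continuity, $\nabla h\T f(x,\krs(x))\ge-L_\alpha h+\eta/2$ on a compact neighborhood $\cC'$ of $\cC$.
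In closed loop, with $y_{N+1}=\kbl(y)$, we have almost everywhere
\begin{align*}
\pr\dot y_i=a_iy_{i+1}+\pr^ig_i-\one_{i=1}\,\pr\,\tfrac{d}{dt}\krs(x).
\end{align*}
Let $\pr\le1$.
As long as $x\in\cC'$ and $U(y)\le2$, Assumption~\ref{ass:lip} shows that the last two terms are $O(\pr)$.
By~\eqref{eq:lyap} and the Lipschitz continuity of $f$, there are $K_1,K_2>0$, independent of $\pr$, such that
\begin{align*}
\dot U\le-\frac\beta\pr U+K_1,\qquad\dot h\ge-L_\alpha h+\frac\eta2-K_2U.
\end{align*}
Choose $\mu:=2K_2/\beta$ and $\pr<\min\{1,\ \beta/K_1,\ \beta/(2L_\alpha),\ \eta/(2\mu K_1)\}$.
Then $U\le1$ is preserved, and
\begin{align*}
\dot V\ge-L_\alpha V+(\mu\beta-K_2-L_\alpha\mu\pr)U+\frac\eta2-\mu\pr K_1\ge-L_\alpha V.
\end{align*}
So $V\ge0$ is preserved too, which keeps $x$ in $\cC$.
A trajectory starting in $\cCf$ thus never leaves the region where these estimates hold, and the compact set $\cCf$ is forward invariant.

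Finally, $\max h>0$, since otherwise $h$ and $\nabla h$ would vanish on $\cC$, contradicting $\eta>0$.
For $\mu\pr\le\max h$, the set $\cCf$ contains every state with $y\in\cE_1$ and $x$ a maximizer of $h$.
The amplitude bounds now follow from Step~4.
For $i=1$, we also use the symmetry of $\cE_1$ and the bound $\norm{\krs}\le w_1/8$ on $\cC$.\oprocend

\subsection{Proofs of the Corollaries}
\label{app:cor}

\emph{Corollary~\ref{cor:two}.}
Since $I(r)\le2r/\pi$, we have $D_{\Ns}^+\le\frac4\pi\sqrt{\Ns\Nf\varrho}$.
Both lower bounds on $\varrho^\star$ then follow from~\eqref{eq:law_suf}.

Conversely, suppose that the profile is feasible, and let $L'$ be the right-hand side of~\eqref{eq:law_nec}.
For some $\omega>0$,
\begin{align*}
(\Ns-1)I(1/\omega)+\Nf I(\varrho\omega)\le L'.
\end{align*}
In both regimes of the statement, $L'=o(\min\{\Ns,\Nf\})$.
Both arguments of $I$ therefore tend to zero, where $I(r)\sim2r/\pi$.
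The arithmetic--geometric mean inequality gives $(1-o(1))\frac4\pi\sqrt{\Ns\Nf\varrho}\le L'$, which proves the upper bounds.\oprocend

\emph{Corollary~\ref{cor:flat}.}
By symmetry and convexity, the middle layer has $D_j=(N-1)I(1)$ and $D_j^+\le NI(1)$.
Since $I(1)=2\mathsf{G}/\pi$, the claim follows from~\eqref{eq:law}.\oprocend

\emph{Corollary~\ref{cor:all}.}
By~\eqref{eq:series},
\begin{align*}
\int_0^\infty\kappa(-t)\,dt=\frac2\pi\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^3}=\frac{\pi^2}{16}.
\end{align*}
For the geometric profile, the choice $\omega=1/\tau_j$ gives $D_j^+\le\kappa(0)+2\sum_{k\ge1}\kappa(-\lambda k)\le1+\pi^2/(8\lambda)$.
With~\eqref{eq:law_suf}, this proves the second claim.

For an arbitrary profile, let $J(\sigma):=\sum_i\kappa(-|\sigma-\sigma_i|)$, so that $\int_\R J=\pi^2N/8$.
We show that $J\le\max_jD_j+7$.
Fix $\sigma$, and let $j:=\lceil\sum_i\kappa'(\sigma-\sigma_i)\rceil\in\{1,\dots,N\}$.
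The function $P$ that defines $D_j$ satisfies
\begin{align*}
P'(\sigma)=\sum_i\kappa'(\sigma-\sigma_i)-(j-1)-\kappa'(\sigma-\sigma_j)\in[-1,1].
\end{align*}
If $\sum_{i\ne j}e^{-|\sigma-\sigma_i|}\le e\pi$, then $J(\sigma)\le7$ by~\eqref{eq:kappa}.
Otherwise $P''>1$ on $[\sigma-1,\sigma+1]$, so $P$ attains its minimum in this interval.
Convexity then gives $D_j\ge P(\sigma)-1\ge J(\sigma)-2$.

By~\eqref{eq:kappa}, $J(\sigma_N+t)\le\frac4\pi e^{-t}J(\sigma_N)$ for $t\ge0$, and the analogous bound holds to the left of $\sigma_1$.
Integrating, we obtain
\begin{align*}
\frac{\pi^2}{8}N\le\big(\max_jD_j+7\big)\Big(\sigma_N-\sigma_1+\frac8\pi\Big).
\end{align*}
Together with~\eqref{eq:law_nec}, this proves~\eqref{eq:budget}.\oprocend

\end{document}
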